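# Approximating Pareto Frontiers with Many Objectives: Placing Obstructive Dams on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing dam sites in a river basin means trading energy against many environmental impacts. The scheme of Wu et al. (2018) approximates the Pareto frontier of this problem in time exponential in the number of objectives. We remove the exponential dependence for tree-structured networks with one energy objective and $m$ impacts, provided every dam blocks at least a fixed fraction of each service passing it. Our algorithms are randomized, and the accuracy $\epsilon$ is fixed.

Under the bounded-reward assumption of Wu et al., we approximate the frontier to additive error $\epsilon$, as a share of each objective's total, in time polynomial in both the network size and $m$. We achieve relative error $\epsilon$ in quasi-polynomial time, and show that polynomial time is impossible.

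Our main result allows arbitrary rewards, and assumes instead that the passage probabilities of each service have bounded ratios. Suppose some $K$ policies approximate the frontier to a finer additive accuracy $\delta=\epsilon^{O(1)}$. Given only the number $K$, we find an additive $\epsilon$-approximation in time $K^{O(\log m)}$ times a polynomial. This holds even though approximately meeting a single target vector is NP-hard in general.

## 1 Introduction

Sustainability problems often have a long list of criteria. In hydropower planning, every fish species has its own habitat, every sediment model has its own trapping rates, and every hazard has its own map. A planner who keeps these apart faces a Pareto frontier of very high dimension.

Wu et al. (2018) modeled dam placement on a tree with $n$ sites and approximated the frontier for $m$ objectives in time $O((n/\epsilon)^{2m})$. Later work accelerated their dynamic program (Gomes-Selman et al. 2018; Grimson et al. 2024), assembled solutions from problems with fewer objectives (Bai et al. 2023), and compressed the output (Qu et al. 2024). To our knowledge, none of these methods avoids worst-case time exponential in $m$ while keeping a guarantee on every objective.

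The general theory has the same limitation. The scheme of Papadimitriou and Yannakakis (2000) searches a grid in objective space, and the algorithms that find approximations of nearly minimum size run in polynomial time for fixed $m$ (Vassilvitskii and Yannakakis 2005; Diakonikolas and Yannakakis 2009). For exact frontiers, Bökler et al. (2017) study running times bounded by the output size. Könen, Röglin, and Stuck (2025) give bounds in terms of the largest frontier of any subproblem.

Some instances do need exponentially many policies. We ask whether this is the only obstacle: if a short list of policies describes all the trade-offs, can such a list be found? The difficulty is that dams are indivisible. The attainable set is not convex, and the gap query on which the grid method relies becomes NP-hard when $m$ grows.

**Our contributions:** We assume that each dam blocks at least a fixed fraction of each service, and we fix $\epsilon$.

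1) For arbitrary rewards, and passage probabilities of bounded ratio within each service, we compute an additive $\epsilon$-frontier in randomized time $K^{O(\log m)}$ times a polynomial. Here $K$ is any given bound on the size of the smallest additive $\epsilon^{O(1)}$-frontier. No bound on the frontiers of sub-basins is needed (Theorem 1).
2) Under the bounded-reward assumption of Wu et al., we compute an additive $\epsilon$-frontier in randomized time polynomial in $n$ and $m$ (Theorem 2).
3) Under that assumption, we also obtain their relative guarantee in randomized time $n^{O(\log nm)}$ times a polynomial (Theorem 3).
4) We show that relative error requires superpolynomial output, that Theorem 2 fails without the blocking assumption, and that Theorem 1 is unlikely to hold for shortest paths (Section 6).

The main step is structural. When the frontier is small, every policy is nearly dominated by one whose disproportionately harmful dams can be removed cheaply, for all objectives at once. One ingredient of the proof is a fixed-point argument with random budgets, an idea from social choice (see Song, Nguyen, and Lin 2025, who credit it to Nguyen and Song). The algorithms then use exhaustive sampling (Arora, Karger, and Karpinski 1999; Lipton, Markakis, and Mehta 2003) and randomized rounding down a tree (Raghavan and Thompson 1987; Garg, Konjevod, and Ravi 2000).

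We first define the problem, then prove the structural result, and then give the algorithms and their limits.

## 2 Problem Statement

**Network:** The river is a tree rooted at its mouth $s$. We identify each of the $n$ other nodes $v\in V$ with the dam site just downstream of it. A *policy* is a set $\pi\subseteq V$ of sites to build.

We write $u\preceq v$, and call $u$ an *ancestor* of $v$, if the site $u$ lies on the path from $s$ to $v$. This includes $u=v$. Let $T_v=\{w:v\preceq w\}$. Paths in the tree always start at the root.

**Objectives:** Site $v$ yields energy $h_v>0$, and we maximize $h(\pi)=\sum_{v\in\pi}h_v$. We minimize $m$ *losses* $L_1,\dots,L_m$, each of one of two kinds.

- A *cost*, such as seismic risk, is $L_i(\pi)=\sum_{v\in\pi}c^i_v$ with $c^i_v\ge0$.
- A *service*, such as connectivity or sediment, has rewards $r^i_w\ge0$ and passage probabilities $p^i_v\in[0,1]$. An unbuilt site lets everything pass. The value of the service is
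$$z^i(\pi)=r^i_s+\sum_{w\in V}r^i_wP^i_w(\pi),\qquad P^i_w(\pi)=\prod_{v\in\pi,\ v\preceq w}p^i_v,$$
and its loss is $L_i(\pi)=z^i(\emptyset)-z^i(\pi)$.

These are the objective types in the Amazon application of Wu et al. For additive error, we scale each objective so that its energies, costs or rewards sum to $1$. We put $M_v=h(T_v)$ and $R^i_v=\sum_{w\in T_v}r^i_w$. We assume $n,m\ge2$, and write $|I|$ for the length of the rational input.

**Definition 1.** A policy $\pi'$ *$\epsilon$-covers* $\pi$ if $h(\pi')\ge h(\pi)-\epsilon$ and $L_i(\pi')\le L_i(\pi)+\epsilon$ for all $i$. An *$\epsilon$-frontier* is a set of policies whose members $\epsilon$-cover all policies. Its least possible size is $K(\epsilon)$.

**Example:** Take equal energies, impassable dams, and one species confined to each node, so that $m=n$. On a path, every Pareto-optimal policy builds all the sites above some point, and $K(\epsilon)\le1+1/\epsilon$. On a star, all $2^n$ policies are Pareto-optimal. So $m$ alone says little about the size of the frontier.

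**Assumptions:** Let $\kappa\ge1$ and $0<\gamma<1$ be constants. Each theorem states which of the following it uses. The first is the bounded-reward assumption of Wu et al.

**Assumption 1.** Within each objective, the energies, costs or rewards are positive and differ by a factor of at most $\kappa$.

**Assumption 2.** $p^i_v\le1-\gamma$ for every service $i$ and site $v$.

**Assumption 3.** $p^i_u\ge\gamma p^i_v$ for every service $i$ and all sites $u,v$.

Assumptions 2 and 3 hold for connectivity, where $p^i\equiv0$, and for any service with passage probabilities in $[\gamma,1-\gamma]$. Hidden constants may depend on $\epsilon$, $\gamma$ and $\kappa$.

**Proposition 1.** For some constant $\epsilon>0$, it is NP-hard to find a policy that $\epsilon$-covers a given attainable target vector, even when all losses are costs.

*Proof.* Give the vertices of a cubic graph equal energies. For each graph edge, create a cost equal to $1/2$ at its two ends. If all cost targets are $1/2$, then for $\epsilon<1/2$ only independent sets cover the target. Trying every energy target gives an independent set within $\epsilon n$ of the maximum, which is at least $n/4$. This problem is APX-hard (Alimonti and Kann 2000). ∎

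## 3 Coarsening and Small Frontiers

In Sections 3–5, Assumption 2 holds, $\epsilon\le1/10$, and $\epsilon,\gamma$ are rational. Set
$$B=\Big\lceil\frac{\ln(1/\epsilon)}{\gamma}\Big\rceil,\qquad \alpha=\frac{\epsilon}{B},\qquad W=1+\frac B\alpha,$$
$$\delta=\Big(\frac{\gamma^B\epsilon^3}{8W^2}\Big)^2,\qquad B_0=\Big\lceil\frac{\ln(1/\delta)}{\gamma}\Big\rceil,\qquad \rho=\frac{\delta}{B_0}.$$
For fixed $\gamma$ we have $\delta=\epsilon^{O(1)}$. We coarsen the tree at two scales. The fine scale $\rho$ will be applied many times, and the coarse scale $\alpha$ only once.

### 3.1 Plans

Let $\eta_v=h_v/M_v$ and $H_v=\sum_{u\preceq v}\eta_u$, with $H_s=0$. A site $v$ is *$\beta$-marked* if $\lfloor H_v/\beta\rfloor>\lfloor H_{\mathrm{parent}(v)}/\beta\rfloor$. A *$\beta$-run* of a path is a maximal sequence of consecutive sites on it that are not $\beta$-marked.

**Proposition 2.**

(a) If $X\subseteq V$ has total $\eta$ at most $b$ on every path, then $h(X)\le b$.

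(b) $\sum_wh_wH_w=1$.

(c) Every $\beta$-run has total $\eta$ less than $\beta$, and $\sum_{v\ \beta\text{-marked}}M_v\le1/\beta$.

*Proof.* We have
$$h(X)=\sum_{v\in X}\eta_vM_v=\sum_wh_w\sum_{v\in X,\ v\preceq w}\eta_v.$$
This gives (a), and the case $X=V$ gives (b). The value $\lfloor H/\beta\rfloor$ is the same just before a run and at its end, so the run has total $\eta$ less than $\beta$. Finally, $w$ has at most $H_w/\beta$ marked ancestors, so the sum in (c) is at most $\sum_wh_wH_w/\beta$. ∎

A *plan* is a pair $x=(\pi,Z)$, consisting of a policy and a set of *closed* sites, such that:

1. every site of $Z$ is $\rho$-marked;
2. every site of $\pi$ is $\rho$-marked or has an ancestor in $Z$;
3. $H_v\le1/\delta$ for all $v\in\pi\cup Z$.

Closing a site writes off all services upstream of it. Formally, let $p^i_v(x)$ be $0$ on $Z$, $p^i_v$ on $\pi\setminus Z$, and $1$ elsewhere. Services of a plan are evaluated with these probabilities, while its energy and costs are those of $\pi$. Thus $\pi$ is at least as good as $x$ in every objective. Definition 1 extends to plans.

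**Proposition 3.** For every policy $\pi$ there is a plan $x$ with $h(x)\ge h(\pi)-2\delta$ and $L_i(x)\le L_i(\pi)+\delta$ for all $i$.

*Proof.* Delete the sites with $H_v>1/\delta$ from $\pi$, obtaining $\pi_1$. By Proposition 2(b), this loses energy at most $\delta$. Close every $\rho$-marked site that has $H_v\le1/\delta$ and at least $B_0$ ancestors in $\pi_1$. Then delete from $\pi_1$ all unmarked sites with no closed ancestor. The result is a plan.

On any path, the last deletion affects at most $B_0$ runs, because the marked site preceding one further affected run would be closed. So it loses energy at most $B_0\rho=\delta$.

Costs do not increase. A node $w$ with a closed ancestor had $P^i_w(\pi)\le(1-\gamma)^{B_0}\le\delta$, and passage to any other node does not decrease. ∎

An *event* of $x$ is a site of $\pi\cup Z$ with no proper ancestor in $Z$. All events are $\rho$-marked. For a service $i$, put
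$$f_{iv}(x)=(1-p^i_v(x))\prod_{u\prec v}p^i_u(x),\qquad \ell_{iv}(x)=R^i_vf_{iv}(x).$$
These vanish unless $v$ is an event. For a cost, put $\ell_{iv}(x)=c^i_v\mathbf 1[v\in\pi]$. In both cases $L_i(x)=\sum_v\ell_{iv}(x)$, since the $f_{iv}$ telescope along each path.

### 3.2 Steep Sites and Trimming

Fix a parameter $\Lambda\ge1$. The *steep set* of objective $i$ is
$$N_i=\{v:c^i_v>\Lambda h_v\}\ \text{ for a cost},\qquad N_i=\bigcup_{v:\,R^i_v>\Lambda M_v}T_v\ \text{ for a service}.$$
In both cases $h(N_i)\le1/\Lambda$. For a service, this follows by summing over the maximal subtrees in the union. We split each loss as $L_i=F_i+S_i$, where
$$F_i(x)=\sum_{v\notin N_i}\ell_{iv}(x),\qquad S_i(x)=\sum_{v\in N_i}\ell_{iv}(x).$$

To *clear* objective $i$, delete $N_i$ from $\pi$, and also from $Z$ if $i$ is a service. This gives a plan, increases no loss, and reduces the $i$th loss to $F_i(x)$.

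Random rounding will preserve the parts $F_i$, but it need not preserve the parts $S_i$. To control these we introduce *slots*. A slot $a$ has a weight $\nu_a$, a *level* $t_a(x)$ in each plan, and a *charge* $\sigma_{ia}(t)$ to objective $i$ at level $t$. Charges not specified below are zero.

- **Site slots.** Each site $v$ is a slot of weight $h_v$ and level $\mathbf 1[v\in\pi]$. At level $1$ it charges $c^i_v$ to each cost $i$ with $v\in N_i$.
- **Path slots.** The *segment* of an $\alpha$-marked site $u$ consists of $u$ and the $\alpha$-run immediately before it, if any, numbered $1,2,\dots$ going upstream. For $1\le j\le B$, the pair $(u,j)$ is a slot of weight $M_u$. If the $j$th event on the path to $u$ exists and lies in this segment, the level is its number. Otherwise the level is $0$. At level $t\ge1$, the slot charges $R^i_u\bar p_i^{\,j-1}$ to each service $i$ for which site $t$ of the segment lies in $N_i$. Here $\bar p_i=\max_vp^i_v$ and $0^0=1$.

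The total weight is at most $W$, by Proposition 2(c). Charges are nondecreasing in the level, because the steep set of a service is a union of subtrees. For a vector $\theta=(\theta_a)$ of levels, which we call *caps*, define
$$\mathrm{load}_i(\theta)=\sum_a\sigma_{ia}(\theta_a),\qquad \mathrm{over}(x,\theta)=\sum_{a:\,t_a(x)>\theta_a}\nu_a.$$

**Proposition 4 (trimming).** From a plan $x$ and caps $\theta$, we can compute in polynomial time a policy $\pi'$ such that
$$h(\pi')\ge h(x)-\epsilon-\mathrm{over}(x,\theta),\qquad L_i(\pi')\le F_i(x)+\mathrm{load}_i(\theta)+\epsilon\quad\text{for all }i.$$

*Proof.* Marks and runs refer to $\alpha$ in this proof. Call a marked site *saturated* if its ancestors include a closed site or at least $B$ events. Obtain $\pi'$ from $\pi$ by deleting:

- (i) every unmarked site with no saturated ancestor;
- (ii) the subtree $T_u$, for every path slot $(u,j)$ above its cap;
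- (iii) every site whose site slot is above its cap.

A run affected by (i) has no closed site before it, so its first site in $\pi\cup Z$ is an event. After $B$ such runs, the next marked site is saturated. Hence (i) affects at most $B$ runs on any path, and loses energy at most $B\alpha=\epsilon$. Steps (ii) and (iii) lose at most $\mathrm{over}(x,\theta)$. The bound for costs follows from (iii).

Now fix a service $i$ and a node $w$. Let $u$ be the last marked site on the path to $w$ that lies outside the subtrees deleted in (ii). Let $e_1,\dots,e_k$ be the events on the path to $u$, truncated to the first $B$. Take $k=0$ if $u$ does not exist. We claim that
$$1-P^i_w(\pi')\le\epsilon+\sum_{j\le k}f_{ie_j}(x).\tag{1}$$

The sum equals $1-\prod_{j\le k}p^i_{e_j}(x)$. If $u$ is saturated, this product is at most $(1-\gamma)^B\le\epsilon$, and (1) holds. Otherwise, (i) deletes the run after $u$, or the initial run if there is no $u$, and (ii) deletes the rest of the path. All dams of $\pi'$ on the path are then among the $e_j$, and (1) holds again.

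Multiply (1) by $r^i_w$ and sum over $w$. The terms with $e_j\notin N_i$ total at most $\sum_{e\notin N_i}R^i_ef_{ie}(x)=F_i(x)$.

Assign each term with $e_j\in N_i$ to the slot $a=(u',j)$, where $u'$ is the first marked site at or after $e_j$ on the path to $w$. This slot is within its cap, because $u'\preceq u$. Also $w\in T_{u'}$ and $f_{ie_j}(x)\le\bar p_i^{\,j-1}$. So the terms assigned to $a$ total at most $\sigma_{ia}(t_a(x))\le\sigma_{ia}(\theta_a)$. ∎

**Proposition 5.** Under Assumption 3, $\mathrm{load}_i(t(x))\le\gamma^{-B}S_i(x)$ for every plan $x$ and every $i$.

*Proof.* For a cost, the load equals $S_i(x)$. For a service, let $e\in N_i$ be the $j$th event on its path, with $j\le B$. The earlier events are not closed, so
$$f_{ie}(x)\ge\gamma(\gamma\bar p_i)^{j-1}\ge\gamma^B\bar p_i^{\,j-1}.$$
The slots whose level points to $e$ are the pairs $(u,j)$ with $e$ in the segment of $u$. Their subtrees $T_u$ are disjoint and lie in $T_e$. Their charges therefore total at most $R^i_e\bar p_i^{\,j-1}\le\gamma^{-B}\ell_{ie}(x)$. Sum over $e$. ∎

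**Definition 2.** A plan $x$ is *tame*, for the given $\Lambda$, if there are caps $\theta$ with $\mathrm{over}(x,\theta)\le\epsilon$ and $\mathrm{load}_i(\theta)\le\epsilon^2/W$ for all $i$.

### 3.3 Small Frontiers Have Tame Plans

In this subsection, $K\ge2$ and $K(\delta)\le K$. Put
$$d=\lceil\delta^{-1}\ln K\rceil,\qquad \Lambda=d/\delta=O(\log K).$$
Let $\Delta$ be the set of probability vectors on the $m$ losses.

Clearing any $d$ objectives is cheap. We first show that a small frontier then forces some policy to obtain these gains for almost all objectives together.

**Proposition 6.** For every $\lambda\in\Delta$, every policy is $\epsilon$-covered by a plan $x$ with $\lambda\cdot S(x)\le4\sqrt\delta$.

*Proof.* Fix a $\delta$-frontier with at most $K$ members, and let $x$ be any plan. Draw $d$ objectives independently from $\lambda$ and clear them all. This loses energy at most $d/\Lambda=\delta$. Select the first member of the frontier that $\delta$-covers the resulting policy.

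Some member $\pi^*$ is selected with probability at least $1/K$, and it $2\delta$-covers $x$. Let
$$G=\{i:L_i(\pi^*)\le F_i(x)+\delta\}.$$
Whenever $\pi^*$ is selected, all $d$ draws lie in $G$. Thus $\lambda(G)^d\ge1/K$, which gives $\lambda(G)\ge e^{-\delta}\ge1-\delta$. Since losses are at most $1$, we get $\lambda\cdot L(\pi^*)\le\lambda\cdot F(x)+2\delta$.

Applying Proposition 3 to $\pi^*$ gives a plan $x^+$ that $4\delta$-covers $x$ and satisfies
$$\lambda\cdot S(x)\le\lambda\cdot L(x)-\lambda\cdot L(x^+)+3\delta.\tag{2}$$

Given a policy, take $x_0$ from Proposition 3 and set $x_{k+1}=x_k^+$. Sum (2) over $0\le k<J$, where $J=\lceil\delta^{-1/2}\rceil$. Some such $k$ has $\lambda\cdot S(x_k)\le1/J+3\delta\le4\sqrt\delta$. This plan covers the policy with error at most $2\delta+4k\delta\le6\sqrt\delta\le\epsilon$. ∎

Proposition 6 controls only an average of the objectives. We now choose one average, independent of the plan, that controls them all. Write $\sigma_a(t)$ for the vector $(\sigma_{ia}(t))_i$.

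**Proposition 7.** For every $\tau>0$, there are $\lambda\in\Delta$ and caps $\theta$ such that $\mathrm{load}_i(\theta)\le2\tau W$ for all $i$, and $\lambda\cdot\sigma_a(t)>\tau\nu_a$ whenever $t>\theta_a$.

*Proof.* Treat $\lambda$ as a vector of prices. For $\beta\in[1,2]$, let each slot buy the highest level it can afford with budget $\beta\tau\nu_a$:
$$\theta_a(\lambda,\beta)=\max\{t:\lambda\cdot\sigma_a(t)\le\beta\tau\nu_a\},\qquad g_i(\lambda)=\int_1^2\mathrm{load}_i(\theta(\lambda,\beta))\,d\beta.$$
The inequality $\theta_a(\lambda,\beta)\ge t$ holds exactly when $\beta\ge\lambda\cdot\sigma_a(t)/(\tau\nu_a)$. The measure of this set of $\beta$ is continuous in $\lambda$, so $g$ is continuous.

By Brouwer's theorem, some $\lambda\in\Delta$ equals the Euclidean projection of $\lambda+g(\lambda)$ onto $\Delta$. Then $g(\lambda)\cdot(\lambda'-\lambda)\le0$ for all $\lambda'\in\Delta$. Together with the budget constraints, this gives
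$$\max_ig_i(\lambda)=\lambda\cdot g(\lambda)\le2\tau W.$$
Take $\theta=\theta(\lambda,1)$. Charges are nondecreasing, so $\mathrm{load}_i(\theta)\le g_i(\lambda)$. The second property holds by the definition of $\theta$. ∎

**Proposition 8.** Under Assumption 3, every policy is $\epsilon$-covered by a tame plan.

*Proof.* Take $\lambda$ and $\theta$ from Proposition 7 with $\tau=\epsilon^2/(2W^2)$. All loads of $\theta$ are at most $\epsilon^2/W$. Take $x$ from Proposition 6 for this $\lambda$. By Proposition 5,
$$\mathrm{over}(x,\theta)\le\frac{\lambda\cdot\mathrm{load}(t(x))}{\tau}\le\frac{4\sqrt\delta}{\gamma^B\tau}=\epsilon.\qquad∎$$

## 4 Linear Programming and Rounding

We now show how to cover all tame plans, for any $\Lambda\ge1$. The algorithm does not need the prices of Proposition 7.

**Labels:** The *state* of a site records whether it is built and whether it is closed. Its *label* lists its own state and the states of its $\rho$-marked ancestors. At most $1/(\delta\rho)$ of these ancestors have $H\le1/\delta$, so a site has at most $D=4^{1+1/(\delta\rho)}$ possible labels. The label of $v$ determines its energy, every $\ell_{iv}$, and the levels of the slots $v$ and $(v,j)$.

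Let $v^-$ be the last $\rho$-marked proper ancestor of $v$. Its label determines which states of $v$ a plan allows. Introduce a variable $y(v,A)\ge0$ for each possible label $A$ of $v$, subject to
$$\sum_{A\text{ extending }A'}y(v,A)=y(v^-,A')\quad\text{for each label }A'\text{ of }v^-.\tag{3}$$
If $v^-$ does not exist, require $\sum_Ay(v,A)=1$ instead.

A solution of (3) defines a random plan. Working from the root upstream, and given that $v^-$ received label $A'$, give $v$ the extension $A$ with probability $y(v,A)/y(v^-,A')$. Use $y(v,A)$ if there is no $v^-$. The labels then have marginals $y$. So $\mathbb E_yh$, $\mathbb E_yF_i$ and $y_{at}=\Pr_y[t_a=t]$ are linear in $y$.

**Sampling:** We use Bernstein's inequality in the following form. A sum of independent variables in $[0,b]$ with mean at most $1$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/(3b)}$. Set
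$$b=\frac{\epsilon^2}{\lceil3\ln(20(m+1))\rceil},$$
so that this probability is at most $1/(10(m+1))$.

Let $\omega_v=h_v+M_v\mathbf 1[v\text{ is }\rho\text{-marked}]$ and $\Omega=\sum_v\omega_v\le1+1/\rho$. In every plan,
$$\ell_{iv}(x)\le\Lambda\omega_v\quad\text{for }v\notin N_i.\tag{4}$$
Call $v$ *heavy* if $\omega_v\ge b/\Lambda$. There are at most $q=\lceil\Lambda\Omega/b\rceil=O(\Lambda\log m)$ heavy sites.

**One pass:** Draw sites $v_1,\dots,v_q$ independently, with probabilities $\omega_v/\Omega$. For each of the at most $D^{2q}$ ways to guess the labels of the drawn sites and the heavy sites, do the following.

1. From the guessed labels, compute
$$\hat F_i=\frac\Omega q\sum_{k:\,v_k\notin N_i}\frac{\ell_{iv_k}}{\omega_{v_k}}.$$
2. Maximize $\mathbb E_yh$ over solutions of (3) that give each heavy site its guessed label with probability one. Use additional variables $0\le\xi_{at}\le y_{at}$ for $t\ge1$, and impose, for all $i$,
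$$\mathbb E_yF_i\le\hat F_i+\epsilon,\qquad \sum_{a,t}\xi_{at}\sigma_{ia}(t)\le\frac{\epsilon^2}{W},\qquad \sum_{a,t}\nu_a(y_{at}-\xi_{at})\le\epsilon.\tag{5}$$
Skip the guess if this program is infeasible.
3. Draw a plan $x'$ from $y$. Let $\theta'_a$ be the largest $t\ge1$ with $\sum_{t'\ge t}\xi_{at'}\ge\epsilon/W$, or $0$ if there is none.
4. Output the policy obtained by trimming $x'$ with caps $\theta'$.

A pass takes time $m^{O(\Lambda)}\mathrm{poly}(|I|)$.

**Proposition 9.** For any fixed tame plan $x$, a pass outputs a policy that $6\epsilon$-covers $x$ with probability at least $1/3$.

*Proof.* Consider the guess that agrees with $x$. By (4), $\hat F_i$ is a sum of independent terms in $[0,b]$, and its mean is $F_i(x)$. With probability at least $9/10$, we have $|\hat F_i-F_i(x)|\le\epsilon$ for all $i$. Condition on such a sample.

*The linear program.* Let $\theta$ show that $x$ is tame. Take $y$ concentrated on $x$, and $\xi_{at}=y_{at}\mathbf 1[t\le\theta_a]$. This is feasible. The optimal solution therefore has $\mathbb E_yh\ge h(x)$ and $\mathbb E_yF_i\le F_i(x)+2\epsilon$.

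*Concentration.* Partition $V$ into blocks: the maximal subtrees $T_v$ with $M_v<b/\Lambda$, and each remaining site by itself. For the first site $v$ of any block, $v^-$ is heavy or does not exist. Heavy sites have deterministic labels, so the blocks are labeled independently.

A subtree block $T_v$ contributes at most $\Lambda M_v\le b$ to the energy, and to $F_i$ for each cost. For a service, it contributes nothing to $F_i$ if $v\in N_i$, and at most $R^i_v\le\Lambda M_v\le b$ otherwise. Each remaining site is either heavy, and hence deterministic, or contributes at most $b$ by (4). So, with probability at least $9/10$,
$$h(x')\ge h(x)-\epsilon\quad\text{and}\quad F_i(x')\le F_i(x)+3\epsilon\ \text{ for all }i.$$

*Caps.* Charges are nondecreasing, so $(\epsilon/W)\,\sigma_{ia}(\theta'_a)\le\sum_t\xi_{at}\sigma_{ia}(t)$. By (5), $\mathrm{load}_i(\theta')\le\epsilon$. The maximality of $\theta'_a$ gives
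$$\Pr[t_a(x')>\theta'_a]\le\frac\epsilon W+\sum_t(y_{at}-\xi_{at}).$$
Hence $\mathbb E\,\mathrm{over}(x',\theta')\le2\epsilon$, and $\mathrm{over}(x',\theta')\le4\epsilon$ with probability at least $1/2$.

All these events occur together with probability at least $\frac9{10}\cdot\frac25>\frac13$. Proposition 4 then gives energy at least $h(x)-6\epsilon$ and losses at most $F_i(x)+5\epsilon\le L_i(x)+5\epsilon$. ∎

**Theorem 1.** Fix $\epsilon$ and $\gamma$. There are constants $C$ and $\delta>0$, with $\delta=\epsilon^{O(1)}$ for fixed $\gamma$, such that the following holds under Assumptions 2 and 3. Given a number $K\ge\max\{2,K(\delta)\}$, a randomized algorithm runs in time $K^{C\log m}\,\mathrm{poly}(|I|)$. With probability at least $1-2^{-n}$, it returns an $\epsilon$-frontier of size $O(K(\log K\log m+\log n))$.

*Proof.* Take $\Lambda=O(\log K)$ as in Section 3.3, and let $\mathcal L$ be the combined output of $4n$ passes. By Proposition 8, each of the $2^n$ policies is $\epsilon$-covered by a tame plan. By Proposition 9, $\mathcal L$ is a $7\epsilon$-frontier, except with probability at most $2^n(2/3)^{4n}\le2^{-n}$. The running time is as stated, since $m^{O(\log K)}=K^{O(\log m)}$.

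For each member of a smallest $\delta$-frontier, choose a policy of $\mathcal L$ that $7\epsilon$-covers it. These policies number at most $K$, and they $8\epsilon$-cover all of $\mathcal L$. Greedy set cover therefore finds at most $K(1+\ln|\mathcal L|)$ members of $\mathcal L$ that do the same. They form a $15\epsilon$-frontier. Finally, replace $\epsilon$ by $\epsilon/15$ throughout. ∎

If no bound $K$ is known, one can run the algorithm for $K=2,4,16,256,\dots$ and keep all outputs. With the same probability, the accumulated list becomes an $\epsilon$-frontier within time $(2K(\delta))^{O(\log m)}\mathrm{poly}(|I|)$. We do not give a test for when this has happened.

**Theorem 2.** Fix $\epsilon$, $\gamma$ and $\kappa$. Under Assumptions 1 and 2, an $\epsilon$-frontier can be computed with probability at least $1-2^{-n}$ in time polynomial in $|I|$, for any number of objectives.

*Proof.* Assumption 1 gives $h_v\ge1/(\kappa n)$ and $r^i_v,c^i_v\le\kappa/n$. With $\Lambda=\kappa^2$, all steep sets are empty and all charges vanish, so every plan is tame. By Propositions 3 and 9, $4n$ passes yield a $7\epsilon$-frontier with the stated probability. Each pass takes time $m^{O(1)}\mathrm{poly}(|I|)$. Rescale $\epsilon$. ∎

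This proof needs only $r^i_v,c^i_v\le\Lambda h_v$ for a constant $\Lambda$. It therefore also permits zero entries, such as sites with no seismic risk.

## 5 Approximation with Relative Error

Following Wu et al., a *relative $\epsilon$-frontier* contains, for every policy $\pi$, a policy $\pi'$ such that:

- $h(\pi')\ge(1-\epsilon)h(\pi)$;
- $z^i(\pi')\ge(1-\epsilon)z^i(\pi)$ for every service;
- $L_i(\pi')\le(1+\epsilon)L_i(\pi)$ for every cost.

**Theorem 3.** Fix $\epsilon$, $\gamma$ and $\kappa$. Under Assumptions 1 and 2, a relative $\epsilon$-frontier can be computed with probability at least $1-2^{-n}$ in time $n^{O(\log nm)}\,\mathrm{poly}(|I|)$.

*Proof.* Rescale all energies, costs and rewards into $[1,\kappa]$. It suffices to achieve relative error at most an absolute constant times $\kappa\epsilon$. List all policies with at most $\ln(\kappa n/\epsilon)/(\gamma\epsilon)$ dams. There are $n^{O(\log n)}$ of them. Now fix a larger policy $\pi$, with $k$ dams, and let $d=\lceil\epsilon k\rceil\le2\epsilon k$.

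*Opening part of the river.* Let $Y$ be the set of sites with fewer than $d$ ancestors in $\pi$. The other sites contribute at most $\kappa n(1-\gamma)^d\le\epsilon$ to any $z^i(\pi)$.

List $\pi\cap Y$ in depth-first preorder, and cut the list into at most $2/\epsilon$ consecutive groups of size at most $d$. Assign each site of $Y$ to the group containing the last dam on its path, or to any group if there is no such dam. Some group receives at least $\epsilon|Y|/2$ sites.

Delete this group from $\pi$, together with the dams on the path to its first member. In preorder, these include all dams that are ancestors of any member. The resulting policy $\pi_1$ has no dam on the paths to at least $\epsilon|Y|/2$ sites of $Y$. At most $2d$ dams were deleted, so $h(\pi_1)\ge(1-4\kappa\epsilon)h(\pi)$. If $\pi\cap Y$ is empty, take $\pi_1=\pi$.

Call a pair $(\pi',U')$ *admissible* if every site of $U'$ has fewer than $2B$ ancestors in $\pi'$. Put
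$$\bar z^i(\pi',U')=r^i_s+\sum_{w\in U'}r^i_wP^i_w(\pi')\le z^i(\pi').$$
Let $U$ consist of the sites of $Y$ with fewer than $2B$ ancestors in $\pi_1$. Since $(1-\gamma)^{2B}\le\epsilon^2$,
$$\bar z^i(\pi_1,U)\ge1+\frac{\epsilon|Y|}2,\qquad z^i(\pi)\le\bar z^i(\pi_1,U)+\kappa\epsilon^2|Y|+\epsilon\le(1+2\kappa\epsilon)\,\bar z^i(\pi_1,U).\tag{6}$$

*A linear description.* Let $k_1=|\pi_1|$ and $k_2=\max\{1,|U|\}$. In an admissible pair $(\pi',U')$, give site $v$ the weight
$$\mathbf 1[v\in\pi']/k_1+\mathbf 1[v\in U']/k_2.$$
Let the vector $g_v$ list its contributions to energy and costs, divided by $k_1$, and its contributions to the $\bar z^i$, divided by $k_2$. Every entry of $g_v$ is at most $\kappa$ times the weight of $v$.

Label $v$ by its two membership bits and its first $2B$ ancestors in $\pi'$, or all of them if there are fewer. There are $n^{O(1)}$ labels. A label determines the weight and $g_v$, and a labeling describes an admissible pair exactly when each label is consistent with its parent's.

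Let $g^*=\sum_vg_v$ for the pair $(\pi_1,U)$. By (6), it suffices to find an admissible pair whose sum is within $3\epsilon^2$ of $g^*$ in every coordinate.

*Guessing.* The pair $(\pi_1,U)$ has total weight at most $2$. Let $b'=c/\log m$, where $c>0$ is a small enough constant. Sample $\lceil2/b'\rceil$ sites in proportion to weight. By Bernstein's inequality, for some such sample, the unbiased estimate $\hat g$ computed from its labels is within $\epsilon^2$ of $g^*$.

Next, repeatedly choose a deepest site whose remaining subtree weighs more than $b'$, and detach that subtree. The chosen sites form a set $Q$ of size at most $2/b'$, and each component of $V\setminus Q$ weighs at most $b'$.

The algorithm enumerates $k_1$, $k_2$, the sample, the set $Q$, and consistent labels for these sites. There are $n^{O(\log m)}$ guesses.

*Rounding.* For each component of $V\setminus Q$, consider the labelings of weight at most $b'$ that are consistent with the labels on $Q$. A dynamic program over labels and the two membership counts optimizes any linear function of $\sum g_v$ over these labelings in polynomial time.

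By the polynomial equivalence of optimization, separation and convex decomposition (Grötschel, Lovász, and Schrijver 1988), we can find distributions on these labelings whose expected total, including $Q$, is within $\epsilon^2$ of $\hat g$, whenever such distributions exist. For the correct guess they do exist, as $(\pi_1,U)$ shows.

Sample the components independently. Each contributes at most $\kappa b'$ to any coordinate, and the expected totals are at most $2\kappa+1$. With probability at least $1/2$, every total is within $\epsilon^2$ of its mean, and hence within $3\epsilon^2$ of $g^*$. Repeat $2n$ times per guess, and take a union bound over the $2^n$ policies. ∎

## 6 Limits

**Relative error:** The running time in Theorem 3 has the right form when $m=n$.

**Proposition 10.** There are instances with $m=n$, satisfying Assumptions 1–3, in which every relative $0.1$-frontier has size $n^{\Omega(\log n)}$.

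*Proof.* Use equal energies, no services, and $n$ costs whose entries are independent and uniform in $\{1,2\}$. Let $k=\lfloor0.1\log_2n\rfloor$. Take disjoint sets $X,X'$ with $|X|=k$ and $|X'|\le3k$. The probability that no cost equals $1$ on $X$ and $2$ on $X'$ is at most $e^{-n^{0.6}}$. So, for large $n$, some instance has such a cost for every pair.

Suppose $\pi'$ approximates a policy $\pi$ of size $k$. Then $0.9k\le|\pi'|\le2.2k$. The cost for the pair $(\pi,\pi'\setminus\pi)$ gives $|\pi'|+|\pi'\setminus\pi|\le1.1k$. Hence $|\pi\cap\pi'|\ge0.7k$. Each $\pi'$ therefore serves at most $2^{3k}n^{0.3k}$ of the $\binom nk$ policies of size $k$. ∎

**Dams that do not obstruct:** Assumption 2 cannot be omitted from Theorem 2.

**Proposition 11.** There are instances with $n=2m$, satisfying Assumption 1, in which $K(0.1)=2^{\Omega(m)}$.

*Proof.* Take a path of $m$ sites with $m$ leaves attached at its upstream end. Use equal energies and equal rewards. Let the $i$th path site block service $i$ completely, and let all other passage probabilities be $1$.

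Consider the policy that builds all leaves and a set $X$ of path sites. A policy that $0.1$-covers it must use a set of path sites $X'\subseteq X$ with $|X\setminus X'|\le0.2m$. Each $X'$ serves at most $\sum_{j\le0.2m}\binom mj\le2^{0.73m}$ of the $2^m$ sets $X$. ∎

**Other discrete problems:** A small frontier does not make discrete problems easy in general.

**Proposition 12.** Consider shortest paths with $m$ objectives, all with values in $[0,1]$, and with at most $m+1$ Pareto-optimal paths. An additive $1/4$-frontier cannot be found in randomized quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

*Proof.* Take a 3-CNF formula with $m$ clauses and exactly one satisfying assignment. Join two terminals by a chain of pairs of parallel edges, one pair per variable. Choose edge costs so that objective $j$ of an assignment is one third of the number of false literals in clause $j$. Add $m$ direct edges between the terminals, where edge $j$ costs $1$ in objective $j$ and $0$ in the others.

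Every falsifying assignment is at least as costly in all objectives as some direct edge. So the frontier has at most $m+1$ points, counting equal vectors once. Only the satisfying assignment has all objectives below $1$, and they are at most $2/3$. Every $1/4$-frontier must therefore contain it. Finding it is NP-hard under randomized reductions (Valiant and Vazirani 1986). ∎

## 7 Conclusions

For dams that block a fixed fraction of each service, approximating the Pareto frontier to fixed accuracy does not require time exponential in the number of objectives. With bounded reward ratios, randomized polynomial time suffices for additive error, and quasi-polynomial time suffices for relative error. With arbitrary rewards and bounded passage ratios, additive approximation takes time quasi-polynomial in the input size and in a given bound on the size of a finer frontier.

The exponents grow quickly with $1/\epsilon$, and we make no claim of practical speed. It remains open whether $K^{O(\log m)}$ can be improved to a polynomial in $K$ and $m$, and whether Theorem 1 holds for arbitrary passage probabilities.
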